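# Keep the Pair Together: A Short Proof of the Performance Guarantee for `PROSPER`

Claude

*Autonomous unpublished manuscript*

## Abstract

`PROSPER` (Zhang et al., 2026) learns from multi-objective, intransitive preferences by repeated square-loss regression. Its main theorem states that after $T$ rounds with regression error $\epsilon$, some iterate is within $O(\sqrt{1/T}+\sqrt{C\epsilon})$ of a *Maximum Entropy Blackwell Winner*, where $C$ measures coverage. The original proof uses six lemmas and Bauer's maximum principle. We give a self-contained proof consisting of three one-round inequalities and a telescoping sum. The main simplification is to leave the regression residual as a difference over a *pair* of responses, where the hypothesis already controls it. Our argument improves both constants of the original. It also proves the theorem without the original proof's unstated boundedness condition, at a cost in the constant that we show cannot be logarithmic in the number of responses.

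## 1 Introduction

David Blackwell once told an interviewer that what interested him was not research but "*understanding, which is quite a different thing*" (Albers and Alexanderson, 1985). This note aims at understanding a theorem about a solution concept that carries his name.

Zhang et al. (2026) introduce the Maximum Entropy Blackwell Winner (MaxEntBW), a policy that does as well as possible against an adversary who picks both a judging criterion and a KL-regularized competitor. They compute it with `PROSPER`, which fits differences of log-probability ratios to differences of win rates.

Their analysis has two layers. The first eliminates the adversary and recovers a supergradient through Hölder's inequality, Bauer's principle and subdifferential calculus. The second follows the analysis of `REBEL` (Gao et al., 2024). It splits the pairwise regression error into two variances and a gap between means, rewrites the update as mirror descent on a recentered advantage, and reassembles the three pieces. This raises a question: *why take the error apart, if it is needed in the form in which it was assumed?*

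There is no need to. ***The suboptimality of an iterate is bounded by a difference over a pair of responses, and this pair has density at most $C$ with respect to the training pair.*** We make three contributions.

**1. We give a short proof of the `PROSPER` guarantee.** It uses nonnegativity of KL, Jensen's inequality and a second-order Taylor expansion. It needs no concavity lemma, gradient computation, error decomposition or surrogate update.

**2. We obtain the theorem at full strength, with better constants.** Under the conditions of the original proof, the bound $2A\sqrt{\ln|\mathcal Y|/T}+\sqrt{10C\epsilon}$ becomes $\frac32A\sqrt{\ln|\mathcal Y|/T}+\sqrt{C\epsilon}$. The same argument covers non-uniform reference policies.

**3. We identify what the $O(\cdot)$ must hide.** The original proof assumes a bound $A$ on the fitted updates that its theorem does not mention. We prove the stated rate without it, and show that the constant then cannot be polylogarithmic in $|\mathcal Y|$.

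## 2 Related Work

**Regression-Based Policy Optimization.** The closest arguments are those of Gao et al. (2024) and Zhang et al. (2026, Appendix B), which share the three-part error decomposition and the factor $\sqrt{10}$. The decomposition reappears in the private setting of He and Zhou (2025). We know of no shorter proof of the `PROSPER` guarantee. The general plan of telescoping a log-likelihood and charging the rest to approximation error is that of the natural policy gradient regret lemma of Agarwal et al. (2021); see also Li et al. (2026). Those lemmas assume a smooth parameterization, which we do not need.

**Pairwise Change of Measure.** Transferring a squared error on reward *differences* from the data to a comparator is standard in offline preference-based RL, and underlies the concentrability coefficient of Zhan et al. (2023). Our Key Step #2 is this device. Our observation is that it applies directly to each round of `PROSPER`, and so replaces the whole error analysis described above.

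**Exponential Weights and Best Responses.** Playing exponential weights against a best-responding opponent goes back to Freund and Schapire (1999), and the use of a best response as a supergradient is the easy half of Danskin's theorem (Danskin, 1967). The Gibbs form of the competitor is classical (e.g., Ziebart et al., 2008). Key Step #3 is the usual proof of Hoeffding's lemma (Hoeffding, 1963), used as in Cesa-Bianchi and Lugosi (2006). None of these ingredients is new, and we prove each in the form we need.

## 3 Back to the Game: The `PROSPER` Guarantee

### 3.1 Preliminaries

**Notation.** Prompts $x$ are drawn from a fixed distribution, and responses lie in a finite set $\mathcal Y$. For each criterion $k\in[m(x)]$, a judge gives a preference $\mathcal P^k(y\succ y'\mid x)\in[0,1]$. A policy in place of a response means that we average over that policy.

**MaxEntBW.** Fix a reference policy $\pi_{\mathsf{ref}}$ and $\beta>0$. An adversary chooses weights $w(x)\in\Delta_{m(x)}$ and a competitor $\nu$. The payoff and the game value are

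$$
L(\pi;w,\nu)=\mathbb E_x\Big[\sum_k w_k(x)\,\mathcal P^k(\pi\succ\nu\mid x)+\beta\,\mathrm{KL}\big(\nu(x)\,\|\,\pi_{\mathsf{ref}}(x)\big)\Big],
\qquad V(\pi)=\min_{w,\nu}L(\pi;w,\nu).
$$

We have $0\le V\le1$, because $L\ge0$ and the adversary may take $\nu=\pi_{\mathsf{ref}}$. A MaxEntBW is any maximizer $\pi^\star$ of $V$ over the policy class $\Pi$. Its concentrability coefficient is

$$
C=\sup_{x,y}\frac{\pi^\star(y\mid x)}{\pi_{\mathsf{ref}}(y\mid x)}\ge1 .
$$

**`PROSPER`.** The algorithm produces $\pi_0=\pi_{\mathsf{ref}},\pi_1,\dots,\pi_T$. These have full support, so that their log-ratios are defined. In round $t$, define

$$
\nu_t^k(y'\mid x)=\frac{\pi_{\mathsf{ref}}(y'\mid x)\,e^{-\mathcal P^k(\pi_t\succ y'\mid x)/\beta}}{Z_t^k(x)},
$$

where $Z_t^k(x)$ normalizes. Let $k_t(x)$ minimize $-\beta\ln Z_t^k(x)$, and let $\nu_t(x)=\nu_t^{k_t(x)}(x)$. As in the closed-form solution of Zhang et al., these Gibbs competitors are available to the adversary: $\nu$ ranges over all policies, or over any class containing $\pi_{\mathsf{ref}}$ and the $\nu_t$.

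With step size $\eta>0$, the target, the fitted update and the residual are

$$
g_t(x,z)=\mathcal P^{k_t(x)}(z\succ\nu_t\mid x),\qquad
f_t(x,z)=\frac1\eta\ln\frac{\pi_{t+1}(z\mid x)}{\pi_t(z\mid x)},\qquad
\delta_t=f_t-g_t .
$$

Writing out $\nu_t$ shows that $g_t(x,z)\in[0,1]$ is exactly the quantity called $g(z\mid\pi_t,x)$ by Zhang et al. Their Assumption 4.1, on the $T$ updates performed, reads as follows.

**Assumption 3.1.** *For $t=0,\dots,T-1$,*

$$
\mathbb E_{x,\;z\sim\pi_t(x),\;z'\sim\pi_{\mathsf{ref}}(x)}\big(\delta_t(x,z)-\delta_t(x,z')\big)^2\le\epsilon .
$$

### 3.2 The Guarantee

Theorem 4.2 of Zhang et al. asserts that under Assumption 3.1, some $\hat\pi\in\{\pi_1,\dots,\pi_T\}$ satisfies

$$
V(\pi^\star)-V(\hat\pi)\le O\big(\sqrt{1/T}+\sqrt{C\epsilon}\big). \tag{1}
$$

Their proof tunes $\eta$ and, in its Lemma B.7, adds two conditions. The first is that $\pi_0$ is uniform. The second is that their advantage function is bounded, which in our notation says

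$$
\big|f_t(x,y)-\mathbb E_{z\sim\pi_t(x)}f_t(x,z)\big|\le A\qquad\text{for all }t,x,y. \tag{2}
$$

To prove (1) both with and without these conditions, we measure the updates by their span:

$$
s_t(x)=\max_y f_t(x,y)-\min_y f_t(x,y),\qquad R^2=\max_{0\le t<T}\mathbb E_x\big[s_t(x)^2\big].
$$

We may take $C$ and $R$ finite, since otherwise the bound below is vacuous. Because $\pi_t(x)$ and $\pi_{t+1}(x)$ both sum to one, $f_t(x,\cdot)$ has minimum at most $0$ and maximum at least $0$. Hence $|f_t|\le s_t$, and $f_t$ is square-integrable.

## 4 Keep the Pair Together: A Proof in Three Steps

Fix a round $t$. Draw a prompt $x$, and then independently draw

$$
y\sim\pi^\star(x),\qquad z\sim\pi_t(x).
$$

An unadorned $\mathbb E$ refers to this experiment.

**Key Step #1: Freezing the Adversary Gives a Pairwise Difference.** By the definition of $\nu_t^k$, every criterion $k$ and competitor $\nu$ satisfy

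$$
\mathcal P^k(\pi_t\succ\nu\mid x)+\beta\,\mathrm{KL}\big(\nu(x)\|\pi_{\mathsf{ref}}(x)\big)
=-\beta\ln Z_t^k(x)+\beta\,\mathrm{KL}\big(\nu(x)\|\nu_t^k(x)\big).
$$

The right side is smallest at $(k,\nu)=(k_t(x),\nu_t)$, and averaging over $k$ with weights $w(x)$ cannot go below this minimum. So if $w_t(x)$ is the point mass on $k_t(x)$, then $V(\pi_t)=L(\pi_t;w_t,\nu_t)$. The same adversary can also play against $\pi^\star$, so $V(\pi^\star)\le L(\pi^\star;w_t,\nu_t)$. On subtracting, the KL terms cancel:

$$
V(\pi^\star)-V(\pi_t)\le\mathbb E\big[g_t(x,y)-g_t(x,z)\big]. \tag{3}
$$

**Key Step #2: One Change of Measure Handles the Regression Error.** The law of $(x,z,y)$ has density $\pi^\star(y\mid x)/\pi_{\mathsf{ref}}(y\mid x)\le C$ with respect to the law of $(x,z,z')$ in Assumption 3.1. Therefore

$$
\mathbb E\big[\delta_t(x,z)-\delta_t(x,y)\big]\le\sqrt{\mathbb E\big(\delta_t(x,z)-\delta_t(x,y)\big)^2}\le\sqrt{C\epsilon}. \tag{4}
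$$

**Key Step #3: Normalization Controls the On-Policy Term.** Fix $x$ and let $\psi(\lambda)=\ln\mathbb E_{z\sim\pi_t(x)}e^{\lambda f_t(x,z)}$. Then $\psi(0)=0$, and $\psi(\eta)=\ln\sum_z\pi_{t+1}(z\mid x)=0$. The second derivative $\psi''(\lambda)$ is the variance of $f_t(x,\cdot)$ under the distribution proportional to $\pi_te^{\lambda f_t}$. It is at most $s_t(x)^2/4$, because every value lies within $s_t(x)/2$ of the midpoint of the range. Taylor's theorem gives

$$
0=\psi(\eta)\le\eta\,\psi'(0)+\frac{\eta^2s_t(x)^2}{8},\qquad\text{where }\psi'(0)=\mathbb E_{z\sim\pi_t(x)}f_t(x,z).
$$

Dividing by $\eta$ and averaging over $x$,

$$
-\mathbb E f_t(x,z)\le\frac{\eta R^2}{8}. \tag{5}
$$

**Summing Over Rounds.** Substitute $g_t=f_t-\delta_t$ into (3), and apply (4) and (5):

$$
V(\pi^\star)-V(\pi_t)\le\mathbb E f_t(x,y)+\frac{\eta R^2}{8}+\sqrt{C\epsilon}. \tag{6}
$$

The law of $(x,y)$ does not depend on $t$, so the first term telescopes. By Jensen's inequality,

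$$
\eta\sum_{t=0}^{T-1}\mathbb E f_t(x,y)
=\mathbb E\ln\frac{\pi_T(y\mid x)}{\pi_{\mathsf{ref}}(y\mid x)}
\le\ln\mathbb E_x\sum_y\pi_T(y\mid x)\frac{\pi^\star(y\mid x)}{\pi_{\mathsf{ref}}(y\mid x)}
\le\ln C. \tag{7}
$$

### 4.1 Performance Guarantee for `PROSPER`

**Theorem 4.1.** *Under Assumption 3.1, for every $\eta>0$ and every MaxEntBW $\pi^\star$,*

$$
\frac1T\sum_{t=0}^{T-1}\big(V(\pi^\star)-V(\pi_t)\big)\le B:=\frac{\ln C}{\eta T}+\frac{\eta R^2}{8}+\sqrt{C\epsilon},
$$

*and some $\hat\pi\in\{\pi_1,\dots,\pi_T\}$ satisfies $V(\pi^\star)-V(\hat\pi)\le B+1/T$.*

*Proof.* Average (6) over $t$ and use (7). Since $0\le V\le1$, replacing $\pi_0$ by $\pi_T$ changes the average by at most $1/T$. The best of $\pi_1,\dots,\pi_T$ is no worse than their average. ∎

In words, each suboptimal round raises the log-likelihood of the responses of $\pi^\star$, up to two error terms, and the total rise is at most $\ln C$. Choosing $\eta$ gives (1).

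**Corollary 4.2.** *Under Assumption 3.1, the guarantee (1) holds in each of the following forms.*

*(a) If (2) holds, $\pi_{\mathsf{ref}}$ is uniform, and $\eta=\sqrt{\ln|\mathcal Y|/(A^2T)}$, then*

$$
B\le\tfrac32A\sqrt{\ln|\mathcal Y|/T}+\sqrt{C\epsilon}.
$$

*(b) If (2) holds and $\eta=1/(A\sqrt T)$, then for any reference policy,*

$$
B\le\frac{A(\ln C+1/2)}{\sqrt T}+\sqrt{C\epsilon}.
$$

*(c) If $p=\inf_{x,y}\pi_{\mathsf{ref}}(y\mid x)>0$ and $\eta=\sqrt{p/T}$, then with no condition on the updates,*

$$
V(\pi^\star)-V(\hat\pi)\le\frac{3+\ln(1/p)}{\sqrt{pT}}+\sqrt{C\epsilon}.
$$

Part (a) uses the conditions and step size of Zhang et al., who bound the same average by $2A\sqrt{\ln|\mathcal Y|/T}+\sqrt{10C\epsilon}$. Part (c) is their theorem as worded. The substitutions are carried out in Appendix A.1.

## 5 Regression Error Alone Cannot Give a Logarithmic Constant

For a uniform reference, the constant in part (c) grows polynomially with $|\mathcal Y|$, while the one in part (a) grows logarithmically. This difference is real. Without (2), a single update can move most of the mass onto a bad response that the training distribution rarely samples. Fluri et al. (2024) study a related failure for learned reward models.

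**Proposition 5.1.** *Let $T\ge2$ and $\eta\ge1/T$. There is an instance with $|\mathcal Y|=T^3$, a uniform reference and $C\le2$, together with policies satisfying Assumption 3.1 with $\epsilon=O(\ln^2T/T)$, such that $V(\pi^\star)-V(\pi_t)\ge1/4$ for all $1\le t\le T$.*

Thus, for these step sizes, Assumption 3.1 alone does not imply (1) with a constant polylogarithmic in $|\mathcal Y|$. The construction is in Appendix A.2 and plays no part in the proof of the guarantee.

## 6 Conclusion

The `PROSPER` guarantee follows from freezing the adversary, changing measure once on a pair of responses, and using that each iterate is a probability distribution. The argument never uses convexity of $\Pi$ or optimality of $\pi^\star$. From Key Step #2 onward it also applies to `REBEL`, with a fixed reward in place of $g_t$. Like the original theorem, it takes the population regression error as given and does not analyze the finite-sample estimate of $g_t$.

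## A Detailed Proofs for Sections 4.1 and 5

### A.1 Choosing the Step Size

*Proof of Corollary 4.2.* Condition (2) gives $R\le2A$, so

$$
B\le\frac{\ln C}{\eta T}+\frac{\eta A^2}{2}+\sqrt{C\epsilon}.
$$

Substituting $\eta$ proves (b). It also proves (a), since $C\le|\mathcal Y|$ for a uniform reference.

For (c) we may assume $\epsilon\le1$, because otherwise $\sqrt{C\epsilon}>1$ and the claim is trivial. As $g_t\in[0,1]$, every $x$ and $z$ satisfy $s_t(x)\le1+2\max_y|\delta_t(x,z)-\delta_t(x,y)|$. Every response has reference probability at least $p$, so

$$
s_t(x)^2\le2+\frac8p\,\mathbb E_{z'\sim\pi_{\mathsf{ref}}(x)}\big(\delta_t(x,z)-\delta_t(x,z')\big)^2 .
$$

Averaging over $x$ and $z\sim\pi_t(x)$ gives $R^2\le2+8\epsilon/p\le10/p$. With $C\le1/p$ and $\eta=\sqrt{p/T}$,

$$
B+\frac1T\le\frac{\ln(1/p)+5/4+1}{\sqrt{pT}}+\sqrt{C\epsilon}. \qquad ∎
$$

### A.2 One Bad Update

*Proof of Proposition 5.1.* Take one prompt, one criterion and $N=T^3$ responses, and let $\Pi$ be the full simplex. Mark one response $b$, write $\mathbf 1_b$ for its indicator, and set

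$$
\mathcal P(y\succ y')=\tfrac12\big(1-\mathbf 1_b(y)+\mathbf 1_b(y')\big).
$$

Up to additive constants, $V(\pi)=-\pi(b)/2$ and $g_t=-\mathbf 1_b/2$. So the uniform policy on $\mathcal Y\setminus\{b\}$ is a MaxEntBW, with $C=N/(N-1)\le2$.

Let $K=T/2+\eta^{-1}\ln N$, let $\pi_0$ be uniform, and define

$$
\pi_t(y)\propto\exp\big(\eta\,(K-t/2)\,\mathbf 1_b(y)\big),\qquad 1\le t\le T.
$$

For $t\ge1$ the residual $\delta_t$ is constant, so the regression error is zero. For $t=0$ it equals $K\mathbf 1_b$ plus a constant, so the error is at most $2K^2/N$. Since $K\le T(1/2+3\ln T)$, this is $O(\ln^2T/T)$.

For each $1\le t\le T$, the response $b$ has unnormalized weight at least $N$, while the others have total weight $N-1$. Hence $\pi_t(b)\ge1/2$, and $V(\pi^\star)-V(\pi_t)=\pi_t(b)/2\ge1/4$. ∎
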